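# THE RESOLUTION LIMIT OF OBLIQUE MATCHING PURSUIT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Oblique Matching Pursuit (ObMP) selects atoms with a bank of mismatched filters and accepts a loss in signal-to-noise ratio. We determine how much spectral resolution this loss can buy. Consider $n$ consecutive samples and a frequency grid oversampled by a factor $\rho$, where $\rho\to\infty$ and $\ln\rho=o(n)$. Over all filter banks that retain a fixed fraction $\alpha^2$ of the matched filter SNR, the least separation that guarantees exact noiseless support recovery is $(1+o(1))\ln\rho/(\pi\Phi(\alpha^2))$ Fourier bins, where $\Phi$ is an explicit elliptic integral. The limit is the same for two spectral lines as for any number. It is not lowered by knowing that the lines lie in a band, if that band is much wider than $\ln\rho$ bins. When the loss is unconstrained and $(\ln\rho)^3\le n^2$, the limit over a class containing all real windows and Hermitian preconditioners is $(\ln\rho+\ln\ln\rho)/\pi+O(1)$ bins.

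***Index Terms*** — matching pursuit, oblique projection, mismatched filter, super-resolution, support recovery

## 1. INTRODUCTION

Chi and Calderbank [1] proposed ObMP for problems, such as high resolution spectrum analysis, in which the sensing matrix $X$ is coherent and cannot be redesigned. The data are correlated with a second matrix $Y$, and the smallest diagonal magnitude $\alpha(X,Y)$ of $Y^HX$ measures the remaining noise resilience. Related algorithms appear in [2, 3]. The analysis in [1] rests on worst case coherence, which is close to one on a fine frequency grid. This leaves a basic question. For a given $\alpha$, how close can spectral lines be if the best $Y$ is to recover them exactly?

Convex programming succeeds at a separation of about four bins on any grid, whereas the weak exact recovery condition for matched filters requires a separation polynomial in the oversampling [4]. Greedy methods have been adapted by excluding bands [5], or by windowing the data and then refining the estimates locally [6, 7]. These methods either locate the lines approximately or change the algorithm. Exact greedy recovery in continuous dictionaries is studied in [8] for matched filters. We know of no earlier lower bound on separation that covers mismatched filters.

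We find the asymptotic trade-off between separation and $\alpha$, with its sharp constant. The converse allows the filters to be chosen independently of each other, and this is the main difficulty. Exact recovery does not directly bound the sidelobes of a single filter. We show that it does force neighboring filters to have almost proportional sidelobes, and that this makes the ends of the aperture useless.

Note that the design of a single window is classical. Our high SNR kernel modifies that of Dolph and Taylor [9, 10], and elliptic integrals like $\Phi$ govern the leakage of Slepian's prolate functions [11]. Our contribution is to identify the limit for the pursuit itself.

Section 2 sets up the model. Section 3 proves the trade-off, and Section 4 treats the high SNR limit. Section 5 evaluates the constants and Section 6 concludes.

## 2. FRAMEWORK

Let $n=2N+1$ and
$$x(t)=n^{-1/2}\big(e^{\mathrm{i}mt/N}\big)_{|m|\le N}.$$
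The frequency $t$ lies on a circle of length $2\pi N$, so one Fourier bin has length $2\pi N/n\approx\pi$. The columns of the $n\times p$ matrix $X$ are $x(t_j)$, where
$$t_j=j\epsilon,\qquad \epsilon=\frac{2\pi N}{p}=\frac{\pi}{\rho}\Big(1-\frac1n\Big),\qquad \rho=\frac pn .$$
We observe $z=X\beta+\eta$, with $\eta=0$ unless stated otherwise. Throughout, $\rho$ is large and $C$ denotes constants independent of $n$ and $p$.

An oblique operator is a complex $n\times p$ matrix $Y$ with unit columns $y_i$. Write
$$f_i(t)=y_i^Hx(t),\qquad G=Y^HX=[g_{ij}],\qquad \alpha(X,Y)=\min_i|g_{ii}|.$$
Thus $g_{ij}=f_i(t_j)$ and $|f_i|\le1$. Parseval's identity gives
$$\sum_j|y^Hx(t_j)|^2=\rho\|y\|^2. \tag{1}$$
Each $f_i$ has exponential type at most one, so Bernstein's inequality $\|f'\|_\infty\le\|f\|_\infty$ applies to their linear combinations.

**Algorithm 1** (ObMP [1]). Start with $\hat S=\emptyset$ and $r=z$, and repeat $|\operatorname{supp}\beta|$ times:

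1. Add to $\hat S$ an index maximizing $|y_j^Hr|$.
2. Set $r=z-X_{\hat S}(Y_{\hat S}^HX_{\hat S})^{-1}Y_{\hat S}^Hz$.

Prior knowledge is modeled by an arc $\mathcal A$, possibly the whole circle, that contains the lines. For $\Delta\ge1$, a support is *admissible* if it has at most $k$ points, all in $\mathcal A$, at pairwise circular distance at least $\Delta$. We call $Y$ *$(\Delta,k)$-exact* if ObMP recovers the support of every complex $\beta$ with admissible support, however ties are broken. Exactness is preserved when $\Delta$ increases.

The following is the oblique form [2] of Tropp's exact recovery condition [12].

**Lemma 1.** *$Y$ is $(\Delta,k)$-exact if and only if, for every admissible $S$, the matrix $G_{SS}$ is invertible and*
$$\|G_{jS}G_{SS}^{-1}\|_1<1\quad\text{for all } j\notin S. \tag{2}$$

*Proof:* A correct first step requires $|G_{jS}\beta_S|<\|G_{SS}\beta_S\|_\infty$ for all $\beta_S\neq0$. This gives invertibility and (2). Conversely, while $\hat S\subsetneq S$, the residual is $X_S\gamma$ with $\gamma\ne0$. By (2) its largest correlation occurs in $S$. Its correlations on $\hat S$ vanish, so a new correct index is selected. $\square$

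In particular, exactness implies $|g_{ij}|<|g_{jj}|$ whenever $i\ne j$ and $t_j\in\mathcal A$.

## 3. TRADING NOISE RESILIENCE FOR RESOLUTION

Let $\Delta_k(\alpha)$ be the infimum of those $\Delta$ for which some $Y$ with $\alpha(X,Y)\ge\alpha$ is $(\Delta,k)$-exact. Define
$$\Phi(a)=\int_a^1\sqrt{\frac{u^2-a^2}{1-u^2}}\,du .$$
This function decreases continuously from $\Phi(0)=1$ to $\Phi(1)=0$.

**Theorem 1.** *Fix $0<\alpha<1$. Let $\rho\to\infty$ with $|\mathcal A|/\ln\rho\to\infty$. Then, uniformly in $k\ge2$,*
$$\Delta_k(\alpha)=(1+o(1))\,\frac{\ln\rho}{\Phi(\alpha^2)} . \tag{3}$$

For the whole circle the hypothesis reads $\ln\rho=o(n)$.

Both halves of the proof use one potential. For $0<a<1$ and $\operatorname{Im}z\ge0$, put
$$U(z)=\operatorname{Im}\int_0^z\sqrt{\frac{a^2-u^2}{1-u^2}}\,du,$$
with the branch that is positive on $(-a,a)$. Extend it by $U(\bar z)=U(z)$. On the real line the integrand is nonnegative on $J=[-a,a]\cup\{|u|\ge1\}$ and imaginary elsewhere. At infinity it is $1+O(u^{-2})$. Hence:

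- **(U1)** On the real line $U$ is even. It vanishes on $[0,a]$, decreases strictly on $[a,1]$, and equals $-\Phi(a)$ on $[1,\infty)$.
- **(U2)** The jump of the normal derivative across the real line is twice the real part of the integrand. So $U$ is subharmonic on $\mathbb C$ and harmonic off $J$. Near each compact subset of $(-a,a)$ we have $U(z)\ge|\operatorname{Im}z|/C$.
- **(U3)** $U$ is uniformly continuous and $U(z)-|\operatorname{Im}z|$ is bounded. By (U1) and the maximum principle, $U(z)\le|\operatorname{Im}z|$.

### 3.1. From a kernel to an operator

**Lemma 2.** *Let $2\le\Delta\le N$, $0<\kappa\le1$ and $\zeta=\kappa\epsilon/200$. Let $K$ be a real even entire function of exponential type at most one, with $K(0)=1$. Suppose that for real $t$:*

*(a) $|K(t)|\le1-\kappa\min(1,t^2)$;*

*(b) $|K(t)|\le\kappa/20$ if $|t|\ge\Delta/2$;*

*(c) $|K(t)|+|K'(t)|\le\zeta(\Delta/t)^2$ if $|t|\ge\Delta-1$.*

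*Then some $Y$ with real $G$ is $(\Delta,k)$-exact on the whole circle for every $k$. If $\rho\to\infty$ and $\Delta\asymp\ln\rho$, it satisfies*
$$\alpha(X,Y)^2=(1+o(1))\,\pi/\|K\|_2^2. \tag{4}$$

*Proof:* By Poisson summation,
$$\tilde K(t):=\sum_{l\in\mathbb Z}K(t+2\pi Nl)=\sum_{|m|\le N}w_me^{\mathrm{i}mt/N}$$
with real $w_m$. Take $y_j=(w_me^{\mathrm{i}mt_j/N})_m/\|w\|$. Then $G$ is a positive multiple of $\Gamma=[\tilde K(t_j-t_i)]$.

Lift a separated support $S$ to a periodic, $\Delta$-separated set $\tilde S\subset\mathbb R$. By (c), the symmetric matrix $\Gamma_{SS}-I$ has absolute row sums at most $4\zeta$. So $\Gamma_{SS}^{-1}$ has norm at most 2 on $\ell_1$.

For $j\notin S$, let $t_i$ be a point of $\tilde S$ nearest to $t_j$. Put $s=t_j-t_i$ and $d=\min(1,|s|)\ge\epsilon$. The row vector $q=\Gamma_{jS}-K(s)\Gamma_{iS}$ satisfies
$$\|q\|_1\le\sum_{t\in\tilde S\setminus\{t_i\}}|K(t-t_j)-K(s)K(t-t_i)|.$$

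If $|s|\le1$, then (c) and $|1-K(s)|\le|s|$ show that the $l$th point on either side of $t_i$ contributes at most $5\zeta|s|/l^2$. The sum is at most $17\zeta|s|$.

If $|s|>1$, note that every point in the sum is at least $\Delta/2$ from $t_j$. Apply (b) to the first point on each side of $t_j$, and (c) to the remaining terms. The sum is at most $\kappa/10+8\zeta$.

In both cases $\|q\|_1\le\kappa d^2/4$. Therefore $v=\Gamma_{jS}\Gamma_{SS}^{-1}$ satisfies
$$\|v-K(s)e_i^T\|_1\le\kappa d^2/2,\qquad \|v\|_1\le1-\kappa d^2/2, \tag{5}$$
and Lemma 1 applies.

Finally,
$$\alpha(X,Y)^2=\frac{2\pi N}{n}\,\frac{\tilde K(0)^2}{\int_{-\pi N}^{\pi N}\tilde K^2}.$$
By (c), $\tilde K(0)=1+O(\zeta)$, and the $L^2$ norm of $\tilde K$ over a period is $\|K\|_2+O(\zeta\sqrt\Delta)$. Since $K$ is bandlimited with $K(0)=1$, we have $\|K\|_2^2\ge\pi$, and (4) follows. $\square$

### 3.2. Proof of the upper bound

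We use Hörmander's theorem [13, Theorem 4.4.2]. If $V$ is subharmonic on $\mathbb C$ and $\int|h|^2e^{-V}<\infty$, then $\bar\partial u=h$ has a solution with
$$\int|u|^2e^{-V}(1+|z|^2)^{-2}\le\int|h|^2e^{-V}.$$

Fix $\delta>0$ and let $\Delta=(1+\delta)\ln\rho/\Phi(\alpha^2)$. Choose $\alpha^2<a<a'<1$ such that
$$(1+\delta)|U(a')|>\Phi(\alpha^2). \tag{6}$$
Choose a smooth even $\chi\ge0$, compactly supported in $(-a,a)$, with
$$\Big(\int\chi\Big)^2>2\alpha^2\int\chi^2. \tag{7}$$

*Step 1: an entire approximation to $\chi$.* For $z=\omega+\mathrm{i}y$, let
$$\tilde\chi(z)=(\chi(\omega)+\mathrm{i}y\chi'(\omega))\vartheta(y).$$
Here $\vartheta$ is a smooth cutoff equal to one near zero, narrow enough that $U\ge|y|/C$ on the support of $\tilde\chi$. Then $\bar\partial\tilde\chi=O(|y|)$. With $V=2(\Delta-2)U$, Hörmander's theorem gives $u$ such that $F=\tilde\chi-u$ is entire and
$$\int|u|^2e^{-V}(1+|z|^2)^{-2}\le C\Delta^{-3}.$$
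For the disc $B$ of radius $1/\Delta$ about $z$, the Cauchy–Pompeiu formula gives
$$|u(z)|\le C\Delta\|u\|_{L^2(B)}+C\Delta^{-1}\sup_B|\bar\partial u|.$$
Together with (U3), this shows that:

- $F-\chi=O(\Delta^{-1/2})$ on $[-1,1]$;
- $F$ has exponential type at most $\Delta-2$;
- $|F(z)|\le(1+|z|)^2e^{(\Delta-2)U(z)+o(\Delta)}$ when $|\operatorname{Re}z|\ge a$.

Average $F$ over the reflections in the two axes, so that it is real and even. Then multiply it by $\operatorname{sinc}^6(z/\sqrt\Delta)$, where $\operatorname{sinc}z=\sin z/z$. The new $F$ has type at most $\Delta-1$ and still tends to $\chi$ uniformly on $[-1,1]$. Cauchy's estimates on discs of radius $1/\Delta$ give
$$|F^{(l)}(\omega)|\le\omega^{-4}e^{\Delta U(a')+o(\Delta)}\qquad(|\omega|\ge a',\ l=0,1,2). \tag{8}$$

*Step 2: the kernel.* Fix a smooth even $\psi$ that equals one on $[-a',a']$ and is supported in $(-1,1)$. Define
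$$K(t)=\frac{\int F(\omega)\psi(\omega)e^{\mathrm{i}\omega t}d\omega}{\int F\psi}.$$
Let $K_\chi$ be the same expression with $\chi$ in place of $F\psi$. It is the characteristic function of a probability density. So it vanishes at infinity and satisfies $|K_\chi(t)|\le1-2\kappa\min(1,t^2)$ for some fixed $\kappa>0$. Uniform convergence and evenness give $|K-K_\chi|\le o(1)\min(1,t^2)$. Thus (a) and (b) hold.

By the Paley–Wiener theorem, $\int Fe^{\mathrm{i}\omega t}d\omega=0$ for $|t|\ge\Delta-1$. For these $t$ we may replace $F\psi$ by $-F(1-\psi)$ in the numerator. Two integrations by parts and (8) yield
$$|K(t)|+|K'(t)|\le t^{-2}e^{\Delta U(a')+o(\Delta)}.$$
By (6) the exponential is $o(1/\rho)$, so (c) holds.

Lemma 2 now gives an operator that is $(\Delta,k)$-exact for all $k$. By (4), Plancherel's identity and (7),
$$\alpha(X,Y)^2\to\frac{(\int\chi)^2}{2\int\chi^2}>\alpha^2 .\qquad\square$$

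### 3.3. Proof of the lower bound

We first show that neighboring filters of an exact operator have almost proportional sidelobes.

**Lemma 3.** *Let $Y$ be $(\Delta,2)$-exact with $\alpha(X,Y)\ge\alpha>0$. Let $t_0,\dots,t_r$ be any consecutive grid points in $\mathcal A$. There is $\Lambda$ with $|\Lambda|\le1$ such that*
$$|f_r(t_b)-\Lambda f_0(t_b)|\le(4\epsilon+2r\epsilon^2)/\alpha$$
*for every grid point $t_b\in\mathcal A$ at distance at least $\Delta$ from all of them.*

*Proof:* Put $\lambda_j=g_{j+1,j}/g_{jj}$, $q_j=f_{j+1}-\lambda_jf_j$ and $\Lambda=\lambda_0\cdots\lambda_{r-1}$. Since $|\lambda_j|<1$,
$$|f_r-\Lambda f_0|\le\sum_{j<r}|q_j|.$$
Let $D_j(t)=f_j(t)g_{bb}-g_{jb}f_b(t)$, so that $|D_j|\le2$. By Cramer's rule, condition (2) for $S=\{j,b\}$ and row $j+1$ reads
$$|g_{jj}q_j(t_b)|<|D_j(t_j)|-|D_{j+1}(t_j)|.$$
For $S=\{j+1,b\}$ and row $j$, it implies
$$0<|D_{j+1}(t_{j+1})|-|D_j(t_{j+1})|.$$
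Add both inequalities over $0\le j<r$, and group the terms that contain the same $D_j$. Each interior index contributes
$$2|D_j(t_j)|-|D_j(t_{j+1})|-|D_j(t_{j-1})|\le\epsilon^2\|D_j''\|_\infty\le2\epsilon^2.$$
Each endpoint contributes at most $\epsilon\|D_j'\|_\infty\le2\epsilon$. Hence $\alpha\sum_j|q_j(t_b)|\le4\epsilon+2r\epsilon^2$. $\square$

Next we show that a response with small sidelobes draws nothing from the ends of the aperture.

**Lemma 4.** *Fix $0<a_1<1$ and $\gamma>\Phi(a_1)$. Let $\Delta\to\infty$ and $T/\Delta\to\infty$. There are multipliers $\theta_m\in[0,1]$, vanishing for $|m|>a_1N$, with the following property. If*
$$Q(t)=\sum_{|m|\le N}Q_me^{\mathrm{i}mt/N}$$
*satisfies $|Q|\le2$ on $\mathbb R$ and $|Q(t)|\le e^{-\gamma\Delta}$ for $\Delta\le|t|\le T$, then $\sum_m(1-\theta_m)Q_m=o(1)$, uniformly in $Q$.*

*Proof:* Choose $a,\delta>0$ with $(1+\delta)\Phi(a)\le\gamma$ and $(1+\delta)a<a_1-\delta$. Let $l=\lceil\Delta\rceil$ and $\phi(t)=\operatorname{sinc}^l(\delta t/l)$. This is the characteristic function of a random variable $\xi\in[-\delta,\delta]$ with a continuous density $h$. Set
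$$\theta_m=\Pr(|m/N+\xi|\le a_1-\delta),\qquad \nu(\omega)=\sum_mQ_mh(\omega-m/N).$$
Then $\nu$ vanishes for $|\omega|\ge1+\delta$, and
$$Q(t)\phi(t)=\int\nu(\omega)e^{\mathrm{i}\omega t}d\omega,\qquad \sum_m(1-\theta_m)Q_m=\int_{|\omega|>a_1-\delta}\nu. \tag{9}$$

Consider the entire function
$$F(z)=\frac1{2\pi}\int_{-\Delta}^{\Delta}Q(t)\phi(t)e^{-\mathrm{i}zt}dt,$$
which satisfies $|F(z)|\le\Delta e^{\Delta|\operatorname{Im}z|}$. We have $\|\phi\|_1\le C\Delta$ and, eventually,
$$\int_{|t|>T}|\phi|\le C\big(l/(\delta T)\big)^{l-1}\le e^{-\gamma\Delta}.$$
Fourier inversion therefore gives $|F-\nu|\le C\Delta e^{-\gamma\Delta}$ on $\mathbb R$.

Let $U_1(z)=(1+\delta)U(z/(1+\delta))$. By (U1)–(U3), the function $\ln|F|-\Delta U_1$ is subharmonic off $(1+\delta)J$, is bounded above, and is at most $\ln(C\Delta)$ on $(1+\delta)J$. The Phragmén–Lindelöf principle gives $|F|\le C\Delta e^{\Delta U_1}$ everywhere. For real $|\omega|>a_1-\delta$, the value $U_1(\omega)$ is below a negative constant. So $\nu$ is exponentially small there, and (9) finishes the proof. $\square$

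Suppose now that the lower bound in (3) fails. Then for some $\delta\in(0,1)$, along a sequence, there are $(\Delta,2)$-exact operators with $\alpha(X,Y)\ge\alpha$ and
$$\Delta=(1-\delta)\ln\rho/\Phi(\alpha^2).$$
Choose $a_1<\alpha^2$ and $\gamma$ with $\Phi(a_1)<\gamma<\Phi(\alpha^2)/(1-\delta)$. Take the multipliers of Lemma 4 for $\Delta_1=\Delta+4\sqrt\Delta$ and $T=|\mathcal A|/3$. Let $H$ be the operator that multiplies the $m$th Fourier coefficient by $1-\theta_m$.

Number the grid so that $t_0$ is nearest to the center of $\mathcal A$. By (1), $\sum_j|Hf_0(t_j)|^2\le\rho$. So there is $1\le r\le\lceil\rho\sqrt\Delta\rceil$ with $|Hf_0(t_r)|^2\le\Delta^{-1/2}$.

With $\Lambda$ from Lemma 3, put $Q(t)=(f_r-\Lambda f_0)(t_r+t)$. For $\Delta_1\le|t|\le T$, that lemma applies at the grid point nearest to $t_r+t$. Bernstein's inequality then gives
$$|Q(t)|\le C\sqrt\Delta/\rho\le e^{-\gamma\Delta_1}.$$
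By Lemma 4,
$$Hf_r(t_r)=\Lambda Hf_0(t_r)+o(1)=o(1).$$
The remainder $f_r-Hf_r$ has at most $2a_1N+1$ nonzero coefficients. The Cauchy–Schwarz inequality yields
$$\alpha\le|f_r(t_r)|\le\sqrt{(2a_1N+1)/n}+o(1)\to\sqrt{a_1}<\alpha.$$
This contradiction proves Theorem 1. $\square$

**Discussions:** The converse uses only the first selection made on signals with at most two lines. It therefore holds for any rule for updating the residual.

The operators of Lemma 2 also tolerate noise. Let $\eta\sim\mathcal{CN}(0,\sigma^2I)$, fix a separated support $S$, and put $\sigma'=\sigma\sqrt{2\ln p}$. By (5), $\|y_j-Y_Sv^T\|\le5d$ for $j\notin S$. So with probability at least $1-1/p$,
$$|y_i^H\eta|\le\sigma'\quad(i\in S),\qquad |(y_j-Y_Sv^T)^H\eta|\le5d\sigma'\quad(j\notin S).$$
While $\hat S\subsetneq S$, the residual is $X_S\gamma+\eta$, where $\gamma$ agrees with $\beta$ off $\hat S$. Its largest correlation on $S$ is some $M\ge\alpha(X,Y)\beta_{\min}/2-\sigma'$, where $\beta_{\min}$ is the least nonzero amplitude. Its correlation at $j\notin S$ is at most $(1-\kappa d^2/2)M+5d\sigma'$. Hence ObMP succeeds if
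$$\beta_{\min}\ge\frac{40\,\sigma\sqrt{\ln p}}{\kappa\,\epsilon\,\alpha(X,Y)} .$$
For the operators of Section 3.2 this is $\beta_{\min}\ge C\sigma\rho\sqrt{\ln p}$, with no condition on the dynamic range. The factor $\sigma\rho$ is unavoidable, because adjacent columns of $X$ differ by at most $\epsilon$ in norm.

## 4. THE HIGH SNR LIMIT

At high SNR one may let $\alpha$ tend to zero. Call $Y$ *reciprocal* if $g_{ij}g_{ji}/(g_{ii}g_{jj})$ is real for all $i,j$. Among operators with nonzero $g_{ii}$, this holds whenever $G$ is real. It also holds whenever $Y$ is a column rescaling of $MX$ with $M$ Hermitian. So it covers all real windows, and the $\ell_2$-optimized and prior-weighted operators of [1].

**Theorem 2.** *Let $\mathcal A$ be the whole circle, let $\rho$ be sufficiently large, and let $(\ln\rho)^3\le n^2$. There is an absolute constant $C$ such that:*

*(i) Some reciprocal $Y$ with $\alpha(X,Y)\ge(\ln\rho)^{-1/4}/C$ is $(\Delta,k)$-exact for all $k$, with $\Delta=\ln\rho+\ln\ln\rho+C$.*

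*(ii) Every reciprocal $(\Delta,2)$-exact $Y$ has $\Delta\ge\ln\rho+\ln\ln\rho-C$, however small $\alpha(X,Y)$ is.*

*(iii) Every $(\Delta,2)$-exact $Y$ with $\alpha=\alpha(X,Y)\ge2/\sqrt n$ has $\Delta\ge\ln\rho-4\ln(1/\alpha)-C$.*

*Proof:* (i) Put $\tau=1-4/\Delta$, $c=\tau(\Delta-1)$ and $R=\sqrt{c^2-\tau^2t^2}$. Define
$$K(t)=\frac{R\sinh R}{c\sinh c}\,\operatorname{sinc}^4(t/\Delta).$$
This function is entire of type one. For $|t|\le\Delta-1$,
$$0\le K(t)\le e^{R-c}\le e^{-t^2/(3\Delta)}.$$
For $|t|\ge\Delta-1$, $R$ is imaginary, so $R\sinh R$ and its derivative in $t$ are at most $2|t|$ in modulus. Since $c\ge\Delta-5$,
$$|K(t)|+|K'(t)|\le Ce^{-\Delta}(\Delta/|t|)^3$$
in this range. Lemma 2 thus applies with $\kappa=1/(4\Delta)$ once $e^\Delta/\Delta\ge C\rho$. The bound on $\alpha$ follows from (4) and $\|K\|_2^2\le C\sqrt\Delta$.

For the lower bounds we may assume $\Delta\le\frac32\ln\rho$. We need a growth estimate. Let $1\le\Delta_1\le2\ln\rho$, and let $P$ be a trigonometric polynomial of degree $N$ in $t/N$ with $|P|\le M$ for $\Delta_1\le|t|\le\pi N$. Then its even and odd parts satisfy
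$$|P_e(t)|\le CMe^{\Delta_1},\qquad |P_o(t)|\le CMe^{\Delta_1}|t|/\Delta_1\qquad(|t|\le\Delta_1). \tag{10}$$
Indeed, $P_e(t)$ and $P_o(t)/\sin(t/2N)$ are polynomials of degree at most $2N$ in $\cos(t/2N)$. With $\theta=\Delta_1/2N$, Chebyshev's inequality bounds their growth into the excluded arc by the factor
$$(\sec\theta+\tan\theta)^{2N}=e^{\Delta_1+O(N\theta^3)}.$$
Our hypothesis gives $N\theta^3=O(1)$, which proves (10).

(ii) Renumber the grid cyclically and rescale $G$ so that $|g_{11}|=\max_j|g_{jj}|=1$. All entries of $G$ are then at most one in modulus. Bernstein's inequality gives $\|f_i\|_\infty\le2$, hence $|g_{i0}-g_{i1}|\le2\epsilon$ and $|g_{00}|\ge|g_{10}|\ge1-2\epsilon$.

Let $h_{ij}=g_{ij}/g_{jj}$. This column scaling leaves (2) unchanged. For $t_b$ at distance at least $\Delta$ from $t_0$ and $t_1$, write
$$D=1-h_{10}h_{01},\qquad q=h_{1b}-h_{10}h_{0b},\qquad E=1-h_{b0}h_{0b}.$$
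Reciprocity gives $0<E<2$. Condition (2) for $S=\{0,b\}$ and row 1 is
$$|h_{10}E-h_{b0}q|+|q|<E.$$
Multiply the expression in the first term by $h_{01}$, which has modulus below one, and take its real part. This gives
$$|q|-\operatorname{Re}(h_{01}h_{b0}q)<2|D|.$$
The same inequality holds with 0 and 1 exchanged, in which case $q$ becomes $Dh_{0b}-h_{01}q$. Therefore
$$|h_{01}q|+\operatorname{Re}(h_{01}h_{10}h_{b1}q)<4|D|.$$
Moreover,
$$|h_{b0}-h_{10}h_{b1}|=\frac{|(g_{b0}-g_{b1})+h_{b1}(g_{11}-g_{10})|}{|g_{00}|}\le\frac{4\epsilon}{1-2\epsilon}\le1.$$
Adding the two inequalities for $q$ now gives $|q|<6|D|$.

So $(f_1-h_{10}f_0)/(Dg_{11})$ equals 0 at $t_0$, equals 1 at $t_1$, and has modulus at most 6 at every such $t_b$. Move the origin to the midpoint of $t_0$ and $t_1$, and let $P$ be the odd part of this function. Let $M$ be the maximum of $|P|$ on $\Delta+2\epsilon\le|t|\le\pi N$.

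By (10), $\|P\|_\infty\le CM\rho^{3/2}$. Linear interpolation between grid points gives
$$M\le6+\epsilon^2\|P\|_\infty/8\le6+M/2,$$
so $M\le12$. A second use of (10) yields
$$\tfrac12=P(\epsilon/2)\le Ce^\Delta\epsilon/\Delta.$$
Thus $e^\Delta/\Delta\ge\rho/C$. Since $\Delta\ge1$, this proves (ii).

(iii) Since $\lceil4\rho/\alpha^2\rceil\le p$, identity (1) provides $1\le r\le\lceil4\rho/\alpha^2\rceil$ with $|f_0(t_r)|\le\alpha/2$. Divide the path from $0$ to $r$ into $O(\alpha^{-2})$ blocks of at most $\lceil\rho\rceil$ steps.

For each block, Lemma 3 and Bernstein's inequality bound the corresponding difference of filters by $C\epsilon/\alpha$ outside an arc of half-length $\Delta+5$. By (10), that difference is at most $C\epsilon e^\Delta/\alpha$ everywhere. Summing over the blocks gives, for some $|\Lambda|\le1$,
$$\alpha/2\le|f_r(t_r)-\Lambda f_0(t_r)|\le C\epsilon e^\Delta/\alpha^3.\qquad\square$$

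## 5. NUMERICAL EXAMPLES

The substitution $u^2=1-(1-a^2)\sin^2\varphi$ gives $\Phi(a)=\mathbf E-a^2\mathbf K$, where $\mathbf K$ and $\mathbf E$ are the complete elliptic integrals of modulus $\sqrt{1-a^2}$. The table evaluates the leading term of (3). Its entries are asymptotic constants and do not come from simulations.

| $\alpha^2$ | SNR loss | $\Phi(\alpha^2)$ | Separation in bins |
|---|---|---|---|
| 0.8 | 1 dB | 0.298 | $1.07\ln\rho$ |
| 0.5 | 3 dB | 0.672 | $0.47\ln\rho$ |
| 0.25 | 6 dB | 0.897 | $0.35\ln\rho$ |
| $\to0$ | $\to\infty$ | 1 | $0.32\ln\rho$ |

The first few decibels buy most of the resolution: a loss of 6 dB comes within 12% of the limiting constant. At the other end, $\Phi(a)\sim\frac\pi2(1-a)$ as $a\to1$, so the constant diverges as the filters approach the matched ones. The $\ell_2$-optimized operator of [1] lies at this end, since $XX^H=\rho I$ makes it equal to $X$.

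## 6. CONCLUSIONS

At any fixed SNR loss, the best oblique operator resolves spectral lines at a separation logarithmic in the oversampling, with the constant given by (3). To leading order a single real window is optimal. Nothing further is gained by designing the filters separately, or by knowing a wide band that contains the signal. The logarithm is therefore a cost of selecting atoms irrevocably with a fixed filter bank, and convex programming [4] does not pay it.

We have not excluded that operators which are both non-reciprocal and very lossy, with $\alpha$ below $2/\sqrt n$ or polynomially small in $\rho$, can beat the leading term $\ln\rho$. This case and the extension to two-dimensional apertures remain open.
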